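\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\GIC}{\mathrm{GIC}_{a_n}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\tb}{\widetilde\beta}

\begin{document}

\title{A Short Proof of Consistent Tuning Parameter Selection in High-Dimensional Penalized Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fan and Tang (2013) gave conditions under which the generalized information criterion (GIC) finds the true model on the solution path of a penalized generalized linear regression, with the number of covariates $p$ growing up to exponentially in the sample size. We give a short and elementary proof of their theorem. The log-likelihood is expanded at a single point, the one-step estimator in the true model, and the resulting inequality covers underfitted and overfitted models together. Their sparse eigenvalue condition and their growth conditions on the size of the candidate models are not needed. One clause of the theorem calls for a correction: it allows bounded responses any model complexity penalty of larger order than $\sqrt{\log p}$. This clause is vacuous if the variance condition is imposed on the whole natural parameter space. If the condition is imposed locally, so as to admit logistic regression, we show by example that the clause is false, and we prove it with the correct order $\log p$.
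\end{abstract}

\section{Introduction}

Regression problems with many more covariates than observations are commonly handled by penalized likelihood methods such as the Lasso \citep{Tib96} and SCAD \citep{FL01}. These methods return a path of models indexed by a tuning parameter, and one of the models has to be chosen. The generalized information criterion \citep{Nis84} chooses by minimizing
\[
\text{deviance}+a_n\times\text{number of selected covariates}.
\]
For generalized linear models, Theorem 3 of \citet{FT13} gives a range of $a_n$ in which this choice is consistent. The true model size $s$ and the maximal candidate size $K$ may both diverge, and yet the lower end of the range depends only on $\log p$. Their proof analyzes the maximum likelihood estimator (MLE) in every model of size at most $K$. It uses truncation, symmetrization, contraction, concentration of empirical processes, a uniform expansion of the likelihood ratio and decoupling, with separate arguments for Gaussian, bounded and other responses.

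The difficulty is to show that $k$ spurious covariates raise the log-likelihood by an amount of order $k\log p$, with no contribution from $s$. In linear regression the gain is an explicit quadratic form; see \citet{KKC12} and \citet{WKL13} for that case. Beyond it, two approaches have been taken. \citet{CC12}, \citet{LC13} and \citet{BD15} control the Hessian uniformly over all sparse models containing the truth, which gives sharp constants that we do not seek. The other approach bounds the loss from below by a quadratic function. It is the basis of \citet{KJ16}, whose regularity conditions we have not compared in detail with ours, and of \citet{MP23}. The elementary argument closest to ours is that of \citet{Pok22}, who assume strong convexity at the true parameter. Outside the linear model their Theorem 2 requires $a_n$ to be at least of order $s+\log p$. Similarly, \citet{KM19} require $a_n/(K\log p)\to\infty$. These two results therefore do not cover the range of \citet{FT13}.

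In this paper we follow the second approach, but place the quadratic bound at the one-step estimator in the true model. This point is a linear function of the errors. Its residual vector consists of a linear term orthogonal to the true covariates and a small remainder that is the same for every candidate model. Completing a square then bounds the log-likelihood on all of $\mathbf R^p$. The proof involves no MLE, not even in the true model, and it treats all response types at once. Its probabilistic content is one union bound and two moment bounds.

The ingredients are classical. One-step estimators are studied, for example, by \citet{Bic75}, and the removal of nuisance directions from a score goes back to \citet{Ney59}. A related expansion of the score underlies the oracle properties in \citet{FLv11}. Our union bound uses the Gaussian integration device of \citet{HKZ12}, which \citet{Pok22} also apply to GIC. What we add is the way these are combined, the weaker conditions that result, and a counterexample for bounded responses.

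Section \ref{sec:set} introduces the criterion and the one-step estimator. Section \ref{sec:bound} presents the basic inequality, and Section \ref{sec:main} the main result. Section \ref{sec:ex} describes the counterexample. The conditions are listed and compared with those of \citet{FT13} in Section \ref{sec:cond}, and the proofs are in the Appendix.

\section{Model Setting and the One-Step Proxy}\label{sec:set}

Let $X=(x_1,\dots,x_n)^T$ be a deterministic $n\times p$ matrix with $p\ge2$. The responses $Y_1,\dots,Y_n$ are independent, and $Y_i$ has density
\[
\exp\{y\,x_i^T\beta_0-b(x_i^T\beta_0)+c(y,\phi)\}
\]
with $\phi$ known. Put $\alpha_0=\supp(\beta_0)$, $s=|\alpha_0|\ge1$ and $\beta_{\min}=\min_{j\in\alpha_0}|\beta_{0j}|$, and let $X_0$ consist of the columns of $X$ indexed by $\alpha_0$. Scalar functions act on vectors entrywise, and $\|\cdot\|$ is the Euclidean or the operator norm. The error vector and, up to a constant, the log-likelihood are
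\[
W=Y-b'(X\beta_0),\qquad \ell_n(\beta)=\sum_{i=1}^n\{Y_ix_i^T\beta-b(x_i^T\beta)\}.
\]

Given a penalty $p_\lambda\ge0$, let $\hb^\lambda$ maximize $\ell_n(\beta)-n\sum_jp_\lambda(|\beta_j|)$ over $\mathbf R^p$, and put $\alpha_\lambda=\supp(\hb^\lambda)$. As in \citet{FT13}, $\lambda$ ranges over an interval $[\lambda_{\min},\lambda_{\max}]$ on which the model size $|\alpha_\lambda|$ is at most $K$, and some $\lambda_0$ in this interval recovers $\alpha_0$. We write $q_n=p'_{\lambda_0}(\beta_{\min}/2)$. The criterion is $\GIC(\lambda)=n^{-1}(D_\lambda+a_n|\alpha_\lambda|)$, where $D_\lambda$ is the scaled deviance of $\hb^\lambda$. Hence
\begin{equation}\label{gic}
n\{\GIC(\lambda)-\GIC(\lambda_0)\}=2\{\ell_n(\hb^{\lambda_0})-\ell_n(\hb^\lambda)\}+a_n(|\alpha_\lambda|-s).
\end{equation}

We compare the two log-likelihoods in (\ref{gic}) through an intermediate point. Let $H=\mathrm{diag}\{b''(X\beta_0)\}$, and define $\tb$ to be zero outside $\alpha_0$, with
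\begin{equation}\label{onestep}
\tb_{\alpha_0}=\beta_{0,\alpha_0}+(X_0^THX_0)^{-1}X_0^TW.
\end{equation}
This is one Newton step from $\beta_0$ within the true model, and it is used only in the proof. The fit at $\lambda_0$ is almost as good as the fit at $\tb$.

\begin{proposition}\label{P1}
Under Conditions \ref{c1}, \ref{c2} and \ref{c4} in Section \ref{sec:cond}, with probability tending to one,
\[
2\{\ell_n(\tb)-\ell_n(\hb^{\lambda_0})\}\le\frac{nsq_n^2}{c_0c_1}=o(a_n).
\]
\end{proposition}

\section{A Uniform Bound for the Likelihood Ratio}\label{sec:bound}

Let $h_1,\dots,h_n$ be the diagonal entries of $P_0=X_0(X_0^TX_0)^{-1}X_0^T$, and let $L$ be the Lipschitz constant of $b''$. The nonlinearity of the model enters only through
\[
\rho_n=L^2\sum_{i=1}^nh_i^2.
\]
This quantity is zero in linear regression, and it tends to zero in every case considered by \citet{FT13}. Write $k(\beta)=|\supp(\beta)\setminus\alpha_0|$ for the number of spurious covariates in $\beta$.

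\begin{theorem}\label{T1}
Under Conditions \ref{c1}--\ref{c3} in Section \ref{sec:cond}, $\|X(\tb-\beta_0)\|^2=O_p(s)$. Moreover, there is a nonnegative random variable $M_n=O_p(\log p+\rho_n)$ such that, simultaneously for all $\beta\in\mathbf R^p$,
\begin{equation}\label{master}
2\{\ell_n(\tb)-\ell_n(\beta)\}\ge\frac{c_0}{2}\|X(\beta-\tb)\|^2-\{k(\beta)+1\}M_n.
\end{equation}
\end{theorem}

\subsection{Underfitted Models}

For a model that omits a true covariate, the first term on the right of (\ref{master}) is large. The Kullback--Leibler divergence from the truth is
\[
I(\beta)=\sum_{i=1}^n\{b(x_i^T\beta)-b(x_i^T\beta_0)-b'(x_i^T\beta_0)\,x_i^T(\beta-\beta_0)\},
\]
and the signal strength of \citet{FT13} is
\[
\delta_n=n^{-1}\inf\{I(\beta):\ \supp(\beta)\not\supseteq\alpha_0,\ |\supp(\beta)|\le K\}.
\]
Since $b''\le c_0^{-1}$, we have $I(\beta)\le\|X(\beta-\beta_0)\|^2/(2c_0)$. If $\alpha_\lambda\not\supseteq\alpha_0$, then $I(\hb^\lambda)\ge n\delta_n$, so the inequality $\|u-v\|^2\ge\|u\|^2/2-\|v\|^2$ gives
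\begin{equation}\label{under}
\|X(\hb^\lambda-\tb)\|^2\ge c_0n\delta_n-\|X(\tb-\beta_0)\|^2.
\end{equation}

\subsection{Overfitted Models}

For a model that strictly contains $\alpha_0$, the first term on the right of (\ref{master}) can be dropped. Here $k(\beta)=|\supp(\beta)|-s\ge1$, so the deviance falls by at most $2M_n$ for each added covariate. This holds however many covariates are added and however they are correlated.

\section{Consistency of Tuning Parameter Selection}\label{sec:main}

Let $\Omega_-$ and $\Omega_+$ be the sets of $\lambda\in[\lambda_{\min},\lambda_{\max}]$ with $\alpha_\lambda\not\supseteq\alpha_0$ and $\alpha_\lambda\supsetneq\alpha_0$, respectively. Inserting Proposition \ref{P1} and Theorem \ref{T1} into (\ref{gic}) gives the main result.

\begin{theorem}\label{T2}
Assume Conditions \ref{c1}--\ref{c4} in Section \ref{sec:cond}. If
\[
\frac{a_n}{\log p+\rho_n}\to\infty\qquad\text{and}\qquad\frac{n\delta_n}{sa_n}\to\infty,
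\]
then
\[
P\Big(\inf_{\lambda\in\Omega_-\cup\Omega_+}\GIC(\lambda)>\GIC(\lambda_0)\Big)\to1.
\]
\end{theorem}

Theorem 3 of \citet{FT13} has the same conclusion. Its hypotheses are recalled as (F1)--(F6) in Section \ref{sec:cond}. They include $a_n/\psi_n\to\infty$, where $\psi_n=\sqrt{\log p}$ for bounded responses and $\psi_n=\log p$ otherwise. They also include bounds on $b''$ and $b'''$ over the domain of $b$, which can be read in two ways. In the \emph{global} reading, the domain is the natural parameter space. In the \emph{local} reading, it is an interval containing the true and the fitted linear predictors. The local reading is needed to admit logistic regression, which is one of their examples.

\begin{corollary}\label{C1}
Assume the hypotheses of Theorem 3 of \citet{FT13}.
\begin{itemize}
\item[a)] In the global reading, the conclusion of Theorem \ref{T2} holds.
\item[b)] In the local reading, it holds for Gaussian responses and for unbounded non-Gaussian responses. It holds for bounded responses provided that $a_n/\log p\to\infty$.
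\end{itemize}
In particular, their Corollary 1, on the choice $a_n=(\log\log n)\log p$, holds in both readings and for all response types.
\end{corollary}

\section{An Example with Bounded Responses}\label{sec:ex}

The proviso in Corollary \ref{C1} b) cannot be removed. Let $p\to\infty$, $N=p^{19}$ and $n=pN$, and divide the observations into $p$ blocks of size $N$. Put $x_{ij}=\sqrt p$ if observation $i$ belongs to block $j$, and $x_{ij}=0$ otherwise. Consider logistic regression with the responses coded as $\pm1$, so that $b(\theta)=\log\cosh\theta$, and take
\[
\beta_0=(p^{-1/2},0,\dots,0)^T,\qquad p_\lambda(t)=\lambda1\{t>0\},\qquad K=p,\qquad a_n=\log p.
\]
Finally, let $\lambda_{\min}=a_n/(2n)$, $\lambda_0=\sqrt N/(2n)$ and $\lambda_{\max}=1$.

\begin{proposition}\label{P2}
This example satisfies the hypotheses of Theorem 3 of \citet{FT13} in the local reading, with $\psi_n=\sqrt{\log p}$. However, with probability tending to one, $\lambda_{\min}\in\Omega_+$ and $\GIC(\lambda_{\min})<\GIC(\lambda_0)$.
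\end{proposition}

The same example rules out every $\psi_n=o(\log p)$. The mechanism is the one behind the risk inflation criterion of \citet{FG94}: the largest of $p$ independent, approximately $\chi^2_1$ statistics is of order $\log p$, whether or not the responses are bounded. In \citet{FT13} the rate $\sqrt{\log p}$ originates in the proof of Lemma 3. There Hoeffding's inequality is applied to a decoupled sum $\sum_{i\ne j}P_{ij}\tilde Y_i\tilde Y_j^*$, whose terms are not independent.

\section{Technical Conditions and Comparison of Hypotheses}\label{sec:cond}

The positive constants $c_0$, $c_1$ and $\sigma$ below do not depend on $n$.

\begin{condition}\label{c1}
On an interval $\Theta$, the function $b''$ is $L$-Lipschitz and $c_0\le b''\le c_0^{-1}$. The interval contains the entries of $X\beta_0$ and, with probability tending to one, those of $X\hb^\lambda$ for all $\lambda\in[\lambda_{\min},\lambda_{\max}]$.
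\end{condition}

\begin{condition}\label{c2}
The smallest eigenvalue of $n^{-1}X_0^TX_0$ is at least $c_1$.
\end{condition}

\begin{condition}\label{c3}
$E\exp(u^TW)\le\exp(\sigma^2\|u\|^2/2)$ for all $u\in\mathbf R^n$.
\end{condition}

\begin{condition}\label{c4}
With probability tending to one, $\alpha_{\lambda_0}=\alpha_0$ and $\min_{j\in\alpha_0}|\hb_j^{\lambda_0}|\ge\beta_{\min}/2$. The derivative $p'_{\lambda_0}$ is nonnegative and nonincreasing on $(0,\infty)$, and $nsq_n^2=o(a_n)$.
\end{condition}

The second sentence of Condition \ref{c1} is automatic when $\Theta$ is the domain of $b$. If $\Theta\ne\mathbf R$, we redefine $b$ outside $\Theta$ by continuing $b''$ continuously as a constant on each side, while keeping the original $\hb^\lambda$ and $\delta_n$. This leaves $W$ and $H$ unchanged. On the event in Condition \ref{c1}, it also leaves $\ell_n$, $\nabla\ell_n$ and $I$ unchanged at every $\hb^\lambda$. Proposition \ref{P1} and Theorem \ref{T1} refer to this continuation, for which the bounds in Condition \ref{c1} hold on all of $\mathbf R$.

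For comparison, the hypotheses of Theorem 3 of \citet{FT13} are as follows.
\begin{itemize}
\item[(F1)] On the domain of $b$, $c_0\le b''\le c_0^{-1}$ and $|b'''|\le c_0^{-1}$.
\item[(F2)] The columns of $X$ have norm $\sqrt n$, $\beta_0$ lies in a compact convex set, and $s<K=o(n)$. For every model $\alpha$ with $|\alpha|\le K$, the eigenvalues of $n^{-1}X_\alpha^TX_\alpha$ lie in $[c_1,c_1^{-1}]$, and $I$ has a unique minimizer in that model, with uniformly bounded entries.
\item[(F3)] $\max_{ij}|x_{ij}|=O(n^{1/2-\tau})$ and $\log p=O(n^\kappa)$, where $1/3<\tau\le1/2$ and $0<\kappa<1$.
\item[(F4)] $\lambda_0$ recovers $\alpha_0$. For some $0<\pi<1/2$, $\|\hb^{\lambda_0}-\beta_0\|=O_p(n^{-\pi})$ and $n^\pi\beta_{\min}\to\infty$. Each $p'_\lambda$ is nonincreasing on $(0,\infty)$, and $nsq_n^2=o(a_n)$.
\item[(F5)] The responses are of one of three types:
\begin{itemize}
\item[(i)] Gaussian;
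\item[(ii)] bounded, with $\kappa\le3\tau-1$ and $K=O(\min\{n^{(3\tau-\kappa-1)/3},n^{(4\tau-1-3\kappa)/8}\})$;
\item[(iii)] unbounded and non-Gaussian, with $P(|W_i|\ge t)\le c_2e^{-c_3t^2}$ and
\[
K=O\{n^{(6\tau-2-\kappa)/6}(\sqrt{\log n}+m_n)^{-1}\}.
\]
Here $m_n$ bounds the mean function, and there are further restrictions on $m_n$ and $p$ that we do not use.
\end{itemize}
\item[(F6)] $a_n/\psi_n\to\infty$, $n\delta_n/(sa_n)\to\infty$ and $\delta_n/(KR_n)\to\infty$. Here $R_n=\sqrt{(\log p)/n}$, with $m_n^2(\log p)/n$ added for type (iii).
\end{itemize}
Theorem \ref{T2} does not need the last requirement in (F6). It involves $K$ and the columns outside $\alpha_0$ only through $\delta_n$ and the solution path.

\section{Appendix}

\subsection{A Lemma}

\begin{lemma}\label{L1}
Assume Condition \ref{c3}, and let $V$ be a deterministic $n\times p$ matrix. There is a random variable $T=O_p(\log p)$ such that $|W^Tv|\le\sqrt{kT}\,\|v\|$ for every $k\ge0$ and every linear combination $v$ of $k$ columns of $V$.
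\end{lemma}

\begin{proof}
Let $\Pi_\alpha$ be the orthogonal projection onto the span of the columns of $V$ indexed by $\alpha$. By the Cauchy--Schwarz inequality, $T=\max_{\alpha\ne\emptyset}\|\Pi_\alpha W\|^2/|\alpha|$ satisfies the stated bound. For $g\sim N(0,\mathrm{Id})$ independent of $W$, integrating first in $g$ and then first in $W$ gives
\[
E\exp\Big(\frac{\|\Pi_\alpha W\|^2}{4\sigma^2}\Big)
=E\exp\Big(\frac{g^T\Pi_\alpha W}{\sqrt2\,\sigma}\Big)
\le E\exp\Big(\frac{\|\Pi_\alpha g\|^2}{4}\Big)\le2^{|\alpha|/2}.
\]
There are at most $p^k$ sets of size $k$. By Markov's inequality,
\[
P\{T>4\sigma^2(1+t)\log p\}\le\sum_{k\ge1}(\sqrt2\,p^{-t})^k,
\]
which tends to zero as $t\to\infty$, uniformly in $p\ge2$.
\end{proof}

We also use the following consequence of Taylor's formula and $b''\ge c_0$. For all $\beta,\gamma\in\mathbf R^p$,
\begin{equation}\label{tangent}
2\{\ell_n(\beta)-\ell_n(\gamma)\}\le2\{Y-b'(X\gamma)\}^TX(\beta-\gamma)-c_0\|X(\beta-\gamma)\|^2.
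\end{equation}

\subsection{Proof of Proposition \ref{P1}}

\begin{proof}
Work on the events in Conditions \ref{c1} and \ref{c4}. For $j\in\alpha_0$, the penalized likelihood is stationary in the $j$th coordinate at $\hb^{\lambda_0}$, so
\[
|\partial_j\ell_n(\hb^{\lambda_0})|=np'_{\lambda_0}(|\hb_j^{\lambda_0}|)\le nq_n.
\]
The vector $d=\tb-\hb^{\lambda_0}$ is supported in $\alpha_0$. By (\ref{tangent}) and Condition \ref{c2},
\[
2\{\ell_n(\tb)-\ell_n(\hb^{\lambda_0})\}\le2nq_n\sqrt s\,\|d\|-c_0c_1n\|d\|^2\le\frac{nsq_n^2}{c_0c_1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

\begin{proof}
Put $A=X_0(X_0^THX_0)^{-1}X_0^T$ and $Q=\mathrm{Id}-AH$, so that $QX_0=0$. From $H\succeq c_0\mathrm{Id}$ we get $0\preceq A\preceq c_0^{-1}P_0$. Hence $A^2\preceq c_0^{-1}A\preceq c_0^{-2}P_0$ and $\|Q\|\le C$, where $C=1+c_0^{-2}$.

We first compute the residual at $\tb$. By (\ref{onestep}), $\Delta=X(\tb-\beta_0)$ equals $AW$. Since $b''$ is $L$-Lipschitz,
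\begin{equation}\label{resid}
Y-b'(X\tb)=W-H\Delta-r=Q^TW-r,\qquad |r_i|\le L\Delta_i^2/2.
\end{equation}
The $i$th row of $A$ has squared norm $(A^2)_{ii}\le h_i/c_0^2$. Condition \ref{c3} therefore gives $P(|\Delta_i|>t\sigma\sqrt{h_i}/c_0)\le2e^{-t^2/2}$ for $t>0$. Integrating, $E\Delta_i^2\le4\sigma^2h_i/c_0^2$ and $E\Delta_i^4\le16\sigma^4h_i^2/c_0^4$. As $\sum_ih_i=s$, summation and Markov's inequality yield
\begin{equation}\label{moments}
\|\Delta\|^2=O_p(s),\qquad\|r\|^2=O_p(\rho_n).
\end{equation}

Now take any $\beta\in\mathbf R^p$, and write $\eta=X(\beta-\tb)$ and $k=k(\beta)$. Because $QX_0=0$, the vector $Q\eta$ is a linear combination of only $k$ columns of the deterministic matrix $QX$. By (\ref{resid}) and Lemma \ref{L1} with $V=QX$,
\[
\{Y-b'(X\tb)\}^T\eta=W^TQ\eta-r^T\eta\le B\|\eta\|,\qquad B=C\sqrt{kT}+\|r\|.
\]
Then (\ref{tangent}) with $\gamma=\tb$ gives
\[
2\{\ell_n(\beta)-\ell_n(\tb)\}\le2B\|\eta\|-c_0\|\eta\|^2\le\frac{2B^2}{c_0}-\frac{c_0}{2}\|\eta\|^2.
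\]
This is (\ref{master}) with $M_n=4(C^2T+\|r\|^2)/c_0$. The variable $M_n$ does not depend on $\beta$, and it is $O_p(\log p+\rho_n)$ by Lemma \ref{L1} and (\ref{moments}).
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

\begin{proof}
With probability tending to one, $M_n+nsq_n^2/(c_0c_1)\le a_n/4$. Write $k=|\alpha_\lambda\setminus\alpha_0|$ and $m=|\alpha_0\setminus\alpha_\lambda|$, so that $|\alpha_\lambda|-s=k-m$. By (\ref{gic}), Proposition \ref{P1} and (\ref{master}), with probability tending to one and for all $\lambda$ at once,
\[
n\{\GIC(\lambda)-\GIC(\lambda_0)\}\ge\frac{c_0}{2}\|X(\hb^\lambda-\tb)\|^2+a_n\Big(\frac{3k-1}{4}-m\Big).
\]
On $\Omega_+$ we have $m=0$ and $k\ge1$, so the right side is at least $a_n/2$. On $\Omega_-$, by (\ref{under}) and $m\le s$, it is at least
\[
\frac{c_0^2}{2}n\delta_n-\frac{c_0}{2}\|X(\tb-\beta_0)\|^2-(s+1)a_n.
\]
This bound is free of $\lambda$, and its last two terms are $O_p(sa_n)=o_p(n\delta_n)$. Hence it also exceeds $a_n/2$ with probability tending to one.
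\end{proof}

\subsection{Proof of Corollary \ref{C1}}

\begin{proof}
Conditions \ref{c1} and \ref{c2} follow from (F1) and (F2), with $L\le c_0^{-1}$. Condition \ref{c4} follows from (F4), because $\|\hb^{\lambda_0}-\beta_0\|=o_p(\beta_{\min})$ and a nonnegative concave function on $(0,\infty)$ is nondecreasing. For each type in (F5), the $W_i$ are centered and satisfy $P(|W_i|\ge t)\le c_2e^{-c_3t^2}$ for some constants $c_2,c_3$. This implies $Ee^{tW_i}\le e^{\sigma^2t^2/2}$ for all real $t$, with $\sigma$ depending only on $c_2$ and $c_3$ \citep[Proposition 2.5.2]{Ver18}. Independence then gives Condition \ref{c3}.

For Gaussian responses, $b$ is quadratic and $\rho_n=0$. For the other two types, $s<K=O(n^{\tau-1/3})$, so
\[
\rho_n\le L^2s\max_ih_i\le\frac{L^2s^2\max_{ij}x_{ij}^2}{c_1n}=O(s^2n^{-2\tau})=O(n^{-2/3}).
\]
Thus Theorem \ref{T2} applies whenever $a_n/\log p\to\infty$. This proves b) and the statement about $a_n=(\log\log n)\log p$.

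For a), only bounded responses remain, and they cannot occur. Indeed, their natural parameter space is $\mathbf R$ and their mean $b'$ is bounded, which contradicts $b''\ge c_0$ on $\mathbf R$.
\end{proof}

\subsection{Proof of Proposition \ref{P2}}

\begin{proof}
The penalized likelihood separates over the blocks. Let $\bar Y_j$ be the mean response in block $j$, and put
\[
G_j=2N\sup_\theta(\theta\bar Y_j-\log\cosh\theta).
\]
By Hoeffding's inequality, $\max_jN(\bar Y_j-E\bar Y_j)^2\le4\log p$ with probability at least $1-2/p$. We work on this event and take $p$ large. Since $E\bar Y_1=\tanh1$ and the other means are zero, each supremum is attained at $\widehat\theta_j=\tanh^{-1}\bar Y_j\in\Theta=(-2,2)$. Then $\hb_j^\lambda$ equals $\widehat\theta_j/\sqrt p$ if $G_j>2n\lambda$, zero if $G_j<2n\lambda$, and either value in a tie. In particular, all fitted linear predictors lie in $\Theta$.

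On $\Theta$, (F1) holds with $c_0=(\cosh2)^{-2}$, and $c_0\theta^2/2\le b(\theta)\le\theta^2/2$. Therefore
\[
N\bar Y_j^2\le G_j\le N\bar Y_j^2/c_0.
\]
It follows that $G_1\ge N/2>\sqrt N$ and $\max_{j\ge2}G_j\le4c_0^{-1}\log p<\sqrt N$, so $\alpha_{\lambda_0}=\{1\}$. Also
\[
\|\hb^{\lambda_0}-\beta_0\|=|\widehat\theta_1-1|/\sqrt p=O_p(n^{-1/2}),\qquad\beta_{\min}=n^{-1/40},\qquad q_n=0.
\]
Hence (F4) holds with $\pi=1/4$.

We have $X^TX=n\,\mathrm{Id}$. The minimizer of $I$ in model $\alpha$ is $\beta_0$ if $1\in\alpha$ and zero otherwise. This gives (F2), and $\delta_n=(\tanh1-\log\cosh1)/p>0$. Since $\max_{ij}|x_{ij}|=n^{1/40}$ and $K=n^{1/20}$, (F3) and (F5)(ii) hold with $\tau=19/40$ and $\kappa=1/10$; the two exponents in (F5)(ii) are $13/120$ and $3/40$. Finally, (F6) holds because $a_n/\psi_n=\sqrt{\log p}$, $n\delta_n$ is of order $p^{19}$, and $KR_n=p^{-9}\sqrt{\log p}$.

It remains to show that the criterion overfits. Unconditionally, the variables $\sqrt N\,\bar Y_j$, $j\ge2$, are independent normalized sums of $N$ symmetric signs. By the Berry--Esseen theorem, their distribution function is uniformly within $O(N^{-1/2})$ of the standard normal one, $\Phi$. For large $p$, therefore,
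\[
P(N\bar Y_j^2>\log p)\ge1-\Phi(\sqrt{\log p})-O(N^{-1/2})\ge p^{-2/3}.
\]
As $(1-p^{-2/3})^{p-1}\to0$, with probability tending to one some $j\ge2$ has $G_j>\log p=a_n$. In that case $\alpha_{\lambda_{\min}}\supsetneq\{1\}$, and (\ref{gic}) gives
\[
n\{\GIC(\lambda_{\min})-\GIC(\lambda_0)\}=-\sum_{j\ge2}\max(G_j-a_n,0)<0.\qedhere
\]
\end{proof}

\end{document}
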